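# Almost Sure Explosion of Polynomial Autoregressive Models with Applications to System Identification and Lyapunov Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles, for all orders and degrees, the long-standing expectation that a nonlinear polynomial autoregression driven by unbounded noise must explode. For a single output we prove that the state diverges with probability one from every initial condition, with no hypothesis on the coefficients. The divergence is doubly exponential, and its exact rate is read from the monomials of the model. It suffices that the noise have unbounded support, a nonzero absolutely continuous part, and a finite log-log moment. Without the moment condition there is still no nonanticipative stationary solution. The results extend to several outputs under a finite algebraic test. As a consequence, a polynomial controller keeps a noisy single output polynomial model bounded in probability if and only if the closed loop is affine and stable. Examples include a quadrotor, the Langevin algorithm, and the Lorenz system.

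## I. Introduction

The autoregressive model was introduced by Yule in 1927 to describe sunspot numbers [1]. Its most direct nonlinear extension replaces the linear function of past outputs by a polynomial. Such models are now used in system identification [2], macroeconomics [3], and reservoir computing [4]. However, their simulations often diverge, and it is part of the folklore of time series analysis that they are explosive [5].

Chan and Tong [6] showed that this folklore needs a qualification, since small bounded noise can produce an ergodic process. Cline and Pu [7] gave conditions under which a nonlinear time series is geometrically explosive with positive probability, and studied the transience of polynomial autoregressions. Reference [7] is the closest work known to us. Our comparison rests on its published abstract, and we claim no priority for transience in the cases treated there. Related divergence results for Euler schemes with superlinear drift were obtained in references [8]–[10]. To our knowledge, explosion with probability one has not been proved for an arbitrary polynomial of arbitrary order, even with Gaussian noise.

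There are three difficulties. First, with several delays there may be no dominant monomial, and the largest terms may cancel (example 1). Second, probability one calls for an estimate that is uniform over all initial states, however large. Third, the large values of the noise may form a very sparse set, on which a polynomial of high degree can be small.

Our question is motivated by the work of Rodrigues and Givigi [11]. They describe a quadratic neural network by its polynomial in the delayed outputs, rather than by its weights, and place that polynomial in a state space model with a shift structure. Stability then becomes a question about coefficients. We study a general polynomial autoregression unrolled in time. The state at time $t$ is one polynomial in the noise, and the shift structure gives it two properties:

- Its leading part does not depend on the initial state.
- It depends on the early noise only through a state of fixed dimension, so it is annihilated by a vector field whose degree does not grow with $t$.

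The main new tool, Lemma 4, shows that these two properties force the polynomial to be large with a probability bounded away from zero.

Section II introduces the models and proves four lemmas. Explosion is established in section III, and its consequences for control are derived in section IV. Section V contains examples and is followed by the conclusions.

## II. Polynomial Autoregressive Models

We consider the model

$$y(t+1)=f_t(x(t))+e(t+1),\qquad x(t)=\big(y(t-n+1),\dots,y(t)\big),\qquad t\ge0, \tag{1}$$

where $y(t)\in\mathbb R^p$ and $f_t$ is a polynomial map. The state has dimension $N=np$ and coordinates $x_{l,i}(t)=y_i(t-n+l)$. The vectors $e(1),e(2),\dots$ are independent with common law $\nu$, and $x(0)$ is independent of them. A solution with this independence property is called *nonanticipative*.

The dependence on $t$ allows for a deterministic input $u(t)$. For instance, the single output network of reference [11] is

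$$f_t(x)=x^TZ_{xx}x+2\big(Z_x^T+u^T(t)Z_{ux}\big)x+u^T(t)Z_{uu}u(t)+2Z_u^Tu(t)+Z_{nn}. \tag{2}$$

The maximum norm of a vector is denoted by $|\cdot|$. For a polynomial or polynomial map $P$ on $\mathbb C^k$ we write $\|P\|=\max_{|z|\le1}|P(z)|$. By Cauchy's estimates, $\|P\|$ bounds every coefficient of $P$. If $\deg P\le D$, the maximum principle on complex lines gives Bernstein's inequality

$$|P(z)|\le\max\{1,|z-z_0|/\rho\}^D\max_{|z'-z_0|\le\rho}|P(z')|. \tag{3}$$

A probability measure $\mu$ on $\mathbb R$ is called *admissible* if it has unbounded support and $\mu\ge c\sigma$ for some $c>0$ and some compactly supported probability measure $\sigma$ such that

$$\sup_{\zeta\in\mathbb C}\int\log^+\frac1{|s-\zeta|}\,d\sigma(s)<\infty. \tag{4}$$

A bounded density satisfies (4). Therefore every law with unbounded support and a nonzero absolutely continuous part is admissible.

**Assumption 1**: There are admissible $\mu_1,\dots,\mu_p$ whose product is absolutely continuous with respect to $\nu$.

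This holds if $p=1$ and $\nu$ is admissible. It also holds for any $p$ if $\nu$ has an almost everywhere positive density.

Given $\lambda>1$ and numbers $\omega_1,\dots,\omega_p\ge1$, we assign to $x_{l,i}$ the *weight* $\omega_i\lambda^l$ and set $\Omega=\max_i\omega_i$. The weight of a monomial is the sum of the weights of its factors. The weight of a polynomial is the largest weight of its monomials.

**Assumption 2**: For some such $\lambda$ and $\omega_i$ one has $f_t=h+q_t$, where:

1. every monomial of $h_i$ has weight $\omega_i\lambda^{n+1}$;
2. every monomial of $q_{t,i}$ has smaller weight, and the coefficients of $q_t$ are bounded in $t$;
3. no iterate $H^r$ of the map $H(x)=(x_2,\dots,x_n,h(x))$ is identically zero.

Weighted leading parts and condition 3 are taken from Blanc and van Santen [12], who use them to compute the degree growth of polynomial maps. For a single output, Assumption 2 is no restriction.

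**Lemma 1.** *Let $p=1$ and let $f_t$ be the sum of a fixed polynomial $f$ of degree at least two and an affine function with coefficients bounded in $t$. Then Assumption 2 holds with $\omega_1=1$ and with $\lambda$ equal to the largest of the positive roots of the equations*

$$\sum_{l=1}^n\alpha_l\lambda^{l-n-1}=1, \tag{5}$$

*where $x^\alpha$ ranges over the monomials of $f$ of degree at least two.*

*Proof.* The left side of (5) is at least $2$ at $\lambda=1$ and decreases strictly to zero. Each equation thus has one positive root, which exceeds one. For the largest root, all monomials of $f_t$ have weight at most $\lambda^{n+1}$. Those attaining this weight are nonlinear and form a fixed polynomial $h\ne0$.

Let $l_0$ be the smallest index such that $h$ depends on $x_{l_0}$. Then $H$ induces a map on the variables $(x_{l_0},\dots,x_n)$, with Jacobian determinant $\pm\partial h/\partial x_{l_0}\not\equiv0$. The induced map has Zariski dense image, and so do its iterates. Hence $H^r\not\equiv0$. ∎

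**Remark 1.** For shift-like automorphisms, this $\lambda$ is the dynamical degree computed by Jonsson (see [12]).

We now work under Assumption 2 and describe the response of (1) to $n$ consecutive noise samples. For $z=(z_1,\dots,z_n)\in\mathbb C^N$ define

$$Y_j=0\ \ (j\le0),\qquad Y_j=z_j+h(Y_{j-n},\dots,Y_{j-1})\ \ (j\ge1),$$

with $z_j=0$ for $j>n$. The map $Y=(Y_1,\dots,Y_n)$ is a triangular polynomial bijection of $\mathbb C^N$. We set

$$G_r=H^r\circ Y=(Y_{r+1},\dots,Y_{r+n}).$$

**Lemma 2.** *Let $s,r\ge0$. Fix $x(s)$ and the noise after time $s+n$. Regard $z_l=e(s+l)$, $1\le l\le n$, as variables, with $z_{l,i}$ of weight $\omega_i\lambda^l$.*

*(a) The polynomial $x_{l,i}(s+n+r)$ has weight at most $\omega_i\lambda^{l+r}$, and its part of exactly this weight is $(G_r)_{l,i}$.*

*(b) There is $C_1>0$ such that $\|G_r\|\ge\exp(-C_1\lambda^r)$ for all $r\ge0$.*

*Proof.* We show by induction that $y_i(s+j)$ has weight at most $\omega_i\lambda^j$, and that its part of this weight is $Y_{j,i}$. For $1-n\le j\le0$ it is a constant, so the claim holds. For $j\ge1$, a monomial of weight $\theta$ evaluated at $x(s+j-1)$ has weight at most $\theta\lambda^{j-n-1}$. Its part of that weight is the same monomial evaluated at $(Y_{j-n},\dots,Y_{j-1})$. Thus only $h_i$ and $z_{j,i}$ contribute at weight $\omega_i\lambda^j$, which proves (a).

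For (b), the Zariski closures $S_r$ of $G_r(\mathbb C^N)=H^r(\mathbb C^N)$ are irreducible and decreasing. Choose $r_0$ with $S_{r_0}=S_{r_0+1}$. By Chevalley's theorem, the image of $G_{r_0+1}$ contains a nonempty Zariski open subset $U$ of $S_{r_0}$. The nonempty open set $G_{r_0}^{-1}(U)$ is therefore covered by the closed sets

$$G_{r_0}^{-1}\big(G_{r_0+1}(\{|z|\le j\})\big),\qquad j=1,2,\dots$$

By Baire's theorem one of them contains a closed polydisc $\Delta$ of positive radius. Applying $H^{r-r_0}$ yields, with the same $j$ and $\Delta$,

$$G_r(\Delta)\subseteq G_{r+1}(\{|z|\le j\})\qquad\text{for all }r\ge r_0.$$

Since $\deg G_r\le\Omega\lambda^{n+r}$, two applications of (3) give $\|G_r\|\le\exp(C'\lambda^r)\|G_{r+1}\|$, with $C'$ independent of $r$. Every $G_r$ is nonzero by Assumption 2. Multiplying these inequalities and summing the geometric series proves (b). ∎

**Remark 2.** The summation of losses proportional to the degree follows the pattern of Guedj's volume estimates [13]. Note also that $\dim S_r$ drops strictly until the sequence $S_r$ becomes constant. Condition 3 of Assumption 2 is therefore equivalent to the finite test $H^N\not\equiv0$.

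The next result is a standard estimate of Cartan type.

**Lemma 3.** *Let $\sigma$ be a product of $k$ probability measures on $[-1,1]$ satisfying (4). There is $C>0$ such that, for every $D\ge1$ and every nonzero polynomial $P$ of degree at most $D$,*

$$\sigma\{|P|\ge e^{-CD}\|P\|\}\ge2/3.$$

*Proof.* For $|\xi|\le1$ and $s\in[-1,1]$ we have $|\xi-\zeta|\le3\max\{1,|s-\zeta|\}$. Hence, for $s\neq\zeta$,

$$\log|\xi-\zeta|\le\log|s-\zeta|+\log3+\log^+\frac1{|s-\zeta|}.$$

Factoring a polynomial $g$ in one variable of degree at most $D$ and using (4), we get $\log|g(\xi)|\le\int\log|g|\,d\sigma_i+C_0D$ for each factor $\sigma_i$ of $\sigma$. Applying this to one variable at a time gives

$$\int\log\frac{\|P\|}{|P|}\,d\sigma\le kC_0D.$$

The integrand is nonnegative, so Markov's inequality gives the result with $C=3kC_0$. ∎

We end this section with the main tool. The polynomial may have arbitrarily large degree, while the degree of the vector field is fixed.

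**Lemma 4.** *Let $\mu$ be a product of $k\ge2$ admissible measures. Given an integer $d\ge1$ and numbers $a,A>0$, there is $\delta_0>0$ with the following property. Let $D\ge1$, let $\deg P\le D$, and suppose that*

$$\sum_{i=1}^kV_i\,\frac{\partial P}{\partial z_i}=0, \tag{6}$$

*where the $V_i$ are polynomials of degree at most $d$, not all zero. Suppose also that, for every $j$ with $V_j\ne0$, some monomial of $P$ has a coefficient of modulus at least $e^{-AD}$ and contains $z_j$ to a power at least $aD$. Then*

$$\mu\{|P|\ge e^D\}\ge\delta_0.$$

*Proof.* Write $\mu_i\ge c\sigma_i$ for the factors of $\mu$. We may assume that all $\sigma_i$ are supported in $[-1,1]$. Indeed, one can replace $P(z),V(z)$ by $P(Lz),V(Lz)$ for a fixed $L\ge1$ and rescale the measures, and no coefficient decreases in modulus.

Normalize $V$ so that $\max_i\|V_i\|=1$. There are only $k$ possibilities for the maximizing index, so it suffices to treat the case $\|V_1\|=1$. Write $z=(\xi,w)$ with $\xi=z_1$. Let $C$ be the constant of Lemma 3 for $\sigma'=\sigma_2\otimes\dots\otimes\sigma_k$.

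*Step 1: choice of a line.* By hypothesis there is $\ell\ge aD$ such that the coefficient $P_\ell(w)$ of $\xi^\ell$ satisfies $\|P_\ell\|\ge e^{-AD}$. Choose $|\xi_0|\le1$ with $\|V_1(\xi_0,\cdot)\|=1$. Two sets of probability at least $2/3$ intersect, so Lemma 3 provides $w_*\in[-1,1]^{k-1}$ with

$$|P_\ell(w_*)|\ge e^{-(A+C)D},\qquad|V_1(\xi_0,w_*)|\ge e^{-Cd}. \tag{7}$$

Define the nonzero polynomials $g(\xi)=P(\xi,w_*)$ and $v(\xi)=V_1(\xi,w_*)$. Set $b=6d+3$, and fix $R_0$ such that

$$R_0\ge2\cdot4^de^{Cd},\qquad R_0^{a/2}\ge10\,e^{A+2C+1}. \tag{8}$$

For real $s$ with $R=|s|\ge R_0$, let $B_s$ be the disc $|\xi-s|<R/2$.

*Step 2: from a point to a disc.* We claim that if $v$ has no zero in $B_s$, then

$$|g(\xi)|\le2^D\|P(s,\cdot)\|\qquad\text{whenever }|\xi-s|\le R^{-b}. \tag{9}$$

Each zero $\zeta$ of $v$ satisfies $|\xi_0-\zeta|\le1+R+|s-\zeta|\le4|s-\zeta|$. By (7) and (8),

$$|v(s)|\ge4^{-d}e^{-Cd}\ge2/R.$$

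On the polydisc of radius $2$ about $z_*=(s,w_*)$ we have $|z|\le R^2$, so $|V_i|\le R^{2d}$ by (3). The Schwarz lemma then gives $|V_1(z)-v(s)|\le R^{2d}|z-z_*|$ there. Let $\rho=R^{-2d-1}\le1/8$. On the polydisc $|z-z_*|\le\rho$ it follows that

$$|V_1|\ge1/R,\qquad|V_i/V_1|\le1/\rho.$$

For $|\xi-s|\le\rho^3=R^{-b}$, consider the differential equation

$$\frac{dz}{d\tau}=(s-\xi)\frac{V(z)}{V_1(z)},\qquad z(0)=(\xi,w_*).$$

Its speed in that polydisc is at most $\rho^2$. Since $\rho^3+\rho^2<\rho$, the solution exists and stays in the polydisc for $0\le\tau\le1$. It ends at a point $(s,w')$ with $|w'|\le2$. By (6), $P$ is constant along the solution, so $g(\xi)=P(s,w')$. Inequality (3) now gives (9).

*Step 3: a lower bound on the disc.* Write $g(\xi)=\gamma\prod_\zeta(\xi-\zeta)$, and let $m_s$ be the number of zeros in $B_s$, counted with multiplicity. For $\zeta\notin B_s$ we have $R+|\zeta|\le5|s-\zeta|$. For $\zeta\in B_s$ we have $R+|\zeta|\le5R^{b+1}R^{-b}$. Jensen's formula therefore yields

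$$\max_{|\xi-s|=R^{-b}}|g|\ \ge\ |\gamma|\prod_\zeta\max\{R^{-b},|s-\zeta|\}\ \ge\ 5^{-D}R^{-(b+1)m_s}\,|\gamma|\prod_\zeta(R+|\zeta|).$$

By Cauchy's estimate and (7),

$$|\gamma|\prod_\zeta(R+|\zeta|)\ \ge\ \max_{|\xi|=R}|g|\ \ge\ e^{-(A+C)D}R^{aD}.$$

Fix an integer $M\ge2(b+1)/a$. If $v$ has no zero in $B_s$ and $m_s\le D/M$, then these bounds, (8), and (9) give

$$\|P(s,\cdot)\|\ge\Big(\frac{R^{a/2}}{10\,e^{A+C}}\Big)^D\ge e^{(C+1)D}. \tag{10}$$

*Step 4: choice of a large noise value.* Since $\mu_1$ has unbounded support, there are bounded intervals $I_1,\dots,I_{M+d}$ of positive $\mu_1$ measure, contained in $\{|s|\ge R_0\}$, such that $|s'|>3|s|$ whenever $s\in I_j$, $s'\in I_{j'}$, and $j<j'$. These intervals do not depend on $P$, $V$, or $D$.

The sets $\bigcup_{s\in I_j}B_s$ are pairwise disjoint. At most $d$ of them contain a zero of $v$. At least one of the others contains at most $D/M$ zeros of $g$. For that index $j$, inequality (10) holds for every $s\in I_j$. Lemma 3 then gives $\sigma'\{|P(s,\cdot)|\ge e^D\}\ge2/3$ for every $s\in I_j$. The result follows from Fubini's theorem with

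$$\delta_0=\tfrac23\,c^{k-1}\min_j\mu_1(I_j).\qquad∎$$

**Remark 3.** Steps 3 and 4 are a finite version of the classical fact that a sequence of discs of polynomially small radii is not thin at infinity (see Wiener's criterion in [14]). Step 2 supplies the discs, even when the large noise values are isolated atoms.

## III. Nonstationarity and Explosion

This section first proves a uniform lower bound on the probability of a large state and then raises that probability to one.

### A. Nonstationarity

**Theorem 1.** *Under Assumptions 1 and 2, let $T=n(N^2+1)$. There is $\delta>0$, independent of $x(0)$ and of the sequence $q_t$, such that*

$$\Pr\{|x(t)|\ge\exp(\lambda^t)\}\ge\delta\qquad\text{for all }t\ge T. \tag{11}$$

*In particular, $x(t)$ is not bounded in probability, and (1) has no nonanticipative stationary solution.*

*Proof.* Fix $t\ge T$, the state $x(0)$, and the samples $e(T+1),\dots,e(t)$. Regard $x(t)$ as a polynomial map in the $k=pT$ scalar variables $z=(e(1),\dots,e(T))$. Give $e_i(s)$ the weight $\omega_i\lambda^s$. The induction in Lemma 2(a) shows that $y_i(j)$ has weight at most $\omega_i\lambda^j$. Hence $x(t)$ has degree at most $D=\Omega\lambda^t$, and $\Psi(z)=x(T)$ has degree at most $\Omega\lambda^T$.

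Divide the first $T$ samples into the $N^2+1$ blocks

$$e(s+1),\dots,e(s+n),\qquad s=0,n,\dots,N^2n.$$

Consider one block, set the other entries of $z$ to zero, and apply Lemma 2, with its weights, for $r=t-s-n$. Each component of $G_r$ has at most $(D+1)^N\le e^{ND}$ monomials. By Lemma 2(b), some component has a coefficient of modulus at least $e^{-AD}$, where $A=C_1+N$. By Lemma 2(a), that monomial appears with the same coefficient in the corresponding component of $x(t)$.

The monomial has weight at least $\lambda^{t-T}$. It involves at most $N$ variables, each of weight at most $\Omega\lambda^n$. One of these variables therefore has exponent at least $aD$, where

$$a=\big(N\Omega^2\lambda^{T+n}\big)^{-1}.$$

Each block thus selects one of its variables and one of the $N$ components of $x(t)$. Some component $P$ is selected by at least $N+1$ blocks. Let $J$ be the set of variables selected by $N+1$ such blocks.

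The $N\times(N+1)$ matrix $\partial\Psi/\partial z_J$ has a nontrivial kernel over the field of rational functions. Cramer's rule, applied to a nonzero minor of maximal size, gives a nonzero polynomial kernel vector $(V_j)_{j\in J}$ of degree at most $d=\lceil N\Omega\lambda^T\rceil$. (If the matrix is zero, take a constant vector.) Set $V_j=0$ for $j\notin J$. The polynomial $P$ depends on $z$ only through $\Psi(z)$, so the chain rule gives (6).

The constants $k,d,a,A$ do not depend on $t$, $x(0)$, $q_t$, or the later noise. With $\mu=(\mu_1\otimes\dots\otimes\mu_p)^{\otimes T}$, Lemma 4 gives

$$\mu\{|x(t)|\ge e^D\}\ge\delta_0.$$

Since $\mu$ is absolutely continuous with respect to $\nu^{\otimes T}$, there is $\delta>0$ such that $\mu(E)\ge\delta_0$ implies $\nu^{\otimes T}(E)\ge\delta$ for every Borel set $E$. Integrating over the quantities that were fixed proves (11). ∎

### B. Almost Sure Explosion

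**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\mathbb E\log^+\log^+|e(1)|<\infty$. Then, for every initial state, with probability one,*

$$0<\liminf_{t\to\infty}\lambda^{-t}\log|x(t)|\le\limsup_{t\to\infty}\lambda^{-t}\log|x(t)|<\infty. \tag{12}$$

*Proof.* Let $E$ be the event that $\limsup_t\lambda^{-t}\log^+|x(t)|>0$. Let $\mathcal F_s$ be generated by $x(0),e(1),\dots,e(s)$. Theorem 1 applies to the model restarted at time $s$, with the same $\delta$, so

$$\Pr\{|x(s+t)|\ge\exp(\lambda^t)\mid\mathcal F_s\}\ge\delta,\qquad t\ge T.$$

By the reverse Fatou lemma, $\Pr\{E\mid\mathcal F_s\}\ge\delta$. By Lévy's zero-one law, the left side converges almost surely to the indicator of $E$ as $s\to\infty$. Thus $\Pr\{E\}=1$.

To control the lower limit we use, in place of a Lyapunov function,

$$L(t)=\max_{l,i}\frac{\log^+|x_{l,i}(t)|}{\omega_i\lambda^{l+t}}.$$

It satisfies

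$$L(t)\le\lambda^{-t}\log^+|x(t)|\le\Omega\lambda^nL(t). \tag{13}$$

The terms of $L(t+1)$ with $l<n$ already occur in $L(t)$. A monomial of weight $\theta$ has modulus at most $\exp(\theta\lambda^tL(t))$ at $x(t)$. Since $f_{t,i}$ has weight at most $\omega_i\lambda^{n+1}$ and bounded coefficients, there is a constant $C_2\geq0$ such that

$$L(t+1)\le L(t)+\lambda^{-t}\big(C_2+\log^+|e(t+1)|\big). \tag{14}$$

The moment condition and the Borel–Cantelli lemma give $\log^+|e(t)|\le\lambda^{t/2}$ for all large $t$, almost surely. The last term in (14) is then summable, so the nonnegative sequence $L(t)$ has a finite limit. By (13) this limit is positive on $E$, and (12) follows. ∎

**Remark 4.** The limit of $L(t)$ is a random analogue of the Green function of complex dynamics [15]. Its existence is routine. The content of Theorem 2 is that it is almost surely positive.

The answer to the question raised in the introduction is now a corollary.

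**Corollary 1.** *Let $f$ be any real polynomial in $n$ variables of degree at least two, and consider*

$$y(t+1)=f\big(y(t-n+1),\dots,y(t)\big)+e(t+1).$$

*If the noise has unbounded support and a nonzero absolutely continuous part, then there is no nonanticipative stationary solution. If also $\mathbb E\log^+\log^+|e(1)|<\infty$, then (12) holds almost surely from every initial state, with $\lambda$ given by Lemma 1. The same conclusions hold for the network (2) with $Z_{xx}\ne0$ and any bounded deterministic input.*

*Proof.* The noise is admissible, and Lemma 1 gives Assumption 2. Theorems 1 and 2 apply. ∎

## IV. Lyapunov Control

This section considers the single output plant

$$y(t+1)=f(x(t),u(t))+e(t+1) \tag{15}$$

with a controller $u(t)=\kappa(x(t))$, where $f$ and $\kappa$ are polynomial. Controllers that use more past outputs are included by increasing $n$. The closed-loop map without noise is

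$$F(x)=\big(x_2,\dots,x_n,f(x,\kappa(x))\big).$$

Reference [11] uses a quadratic Lyapunov function as a sufficient condition for stability. The next result shows that such a function is also necessary for boundedness under unbounded noise.

**Theorem 3.** *Let the noise law be admissible, with $\mathbb E\log^+|e(1)|<\infty$. The following are equivalent.*

1. *The closed-loop state is bounded in probability for some initial state.*
2. *$F(x)=A_{cl}x+c$, and all eigenvalues of $A_{cl}$ lie in the open unit disc.*
3. *There are $x_*$ and $Q>0$ such that, for all $x\ne x_*$,*

$$(F(x)-x_*)^TQ(F(x)-x_*)<(x-x_*)^TQ(x-x_*).$$

*When they hold, the state is bounded in probability for every initial state.*

*Proof.* Assume condition 1. By Lemma 1 and Theorem 1, $f(x,\kappa(x))$ has degree at most one, so $F$ is affine. Suppose that $v^TA_{cl}=\gamma v^T$ with $v\ne0$ and $|\gamma|\ge1$. The companion matrix $A_{cl}$ is controllable from $B=(0,\dots,0,1)^T$, so $v_n\ne0$.

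Take two trajectories with the same initial state and independent noise. Their difference, multiplied by $v^T$, has the law of

$$\Sigma_t=\sum_{j=0}^{t-1}v_n\gamma^j\tilde e_j,$$

where the $\tilde e_j$ are independent, identically distributed, symmetric, and unbounded. Lévy's inequality for independent symmetric summands [16] states that

$$\Pr\Big\{\max_{j<t}|v_n\gamma^j\tilde e_j|>R\Big\}\le2\Pr\{|\Sigma_t|>R\}.$$

For every $R$ the left side tends to one. This contradicts condition 1 and proves condition 2.

Assume condition 2. Then $x(t)$ has the law of

$$A_{cl}^tx(0)+\sum_{j=0}^{t-1}A_{cl}^j\big(c+Be(j+1)\big),$$

which converges almost surely by the logarithmic moment condition. This gives condition 1 for every initial state. Condition 3 holds with $x_*=(I-A_{cl})^{-1}c$ and with the solution $Q$ of $A_{cl}^TQA_{cl}-Q=-I$.

Finally, condition 3 implies that the polynomial map $F$ grows at most linearly, so it is affine. By continuity $F(x_*)=x_*$. Hence $A_{cl}^TQA_{cl}<Q$, which gives condition 2. ∎

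**Corollary 2.** *Under the noise hypotheses of Theorem 3, consider the network (2) with a scalar input, $Z_{uu}=0$, and $Z_{ux}\ne0$. Every polynomial controller that keeps the state bounded in probability has the form $u=Kx+u_0$, where*

$$Z_{xx}+Z_{ux}^TK+K^TZ_{ux}=0. \tag{16}$$

*If $x^TZ_{xx}x$ does not vanish identically on the hyperplane $Z_{ux}x=0$, then no such controller exists, whatever its degree and number of delays.*

*Proof.* If $\deg\kappa\ge2$, the term $2(Z_{ux}x)\kappa(x)$ gives the closed loop the degree $\deg\kappa+1$, which Theorem 3 excludes. For $\kappa(x)=Kx+u_0$, the quadratic part of the closed loop must vanish, which is (16). Equation (16) implies $x^TZ_{xx}x=0$ whenever $Z_{ux}x=0$. Additional delays only pad the matrices with zeros. ∎

**Remark 5.** When (15) is affine in $u$, the requirement that $F$ be affine is a system of linear equations in the coefficients of $\kappa$. These equations can be imposed in any synthesis program without losing a controller that satisfies condition 1.

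## V. Examples

The noise in examples 1 to 4 is nondegenerate Gaussian.

**Example 1.** Consider the quadratic model

$$y(t)=y(t-2)y(t-3)-y(t-1)y(t-5)+e(t).$$

The two equations (5) are $\lambda^3=\lambda+1$ and $\lambda^5=\lambda^4+1$. They have the same root $\lambda\approx1.3247$, because

$$\lambda^5-\lambda^4-1=(\lambda^3-\lambda-1)(\lambda^2-\lambda+1).$$

On the profile $y(t)=\exp(c\lambda^t)$ that either monomial would produce alone, the two terms cancel exactly. Nevertheless, Corollary 1 shows that $\log|x(t)|$ is almost surely of exact order $\lambda^t$.

**Example 2.** The quadrotor model of reference [11], with sampling time $\tau$, drag parameter $c_d$, and an added gust $w$, is

$$X(t+1)=X(t)+\tau V_X(t),\qquad V_X(t+1)=V_X(t)-\tau c_dV_X^2(t)+\tau gu(t)+w(t+1).$$

With $y(t)=X(t)+\tau V_X(t)$ it becomes

$$y(t+1)=2y(t)-y(t-1)-c_d\big(y(t)-y(t-1)\big)^2+\tau^2gu(t)+\tau w(t+1).$$

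By Theorem 3, every polynomial state feedback that keeps the state bounded in probability equals $(c_d/g)V_X^2$ plus an affine function. Both controllers computed in [11] were observed to cancel the drag term. Theorem 3 shows that this cancellation is necessary for any polynomial controller that withstands the gust.

**Example 3.** Let $U$ be a polynomial on $\mathbb R^p$ of degree $m\ge3$, with leading form $U_m$. The unadjusted Langevin algorithm with step $\tau>0$ is

$$y(t+1)=y(t)-\tau\nabla U(y(t))+e(t+1).$$

Take $n=1$, $\omega_i=1$, $\lambda=m-1$, and $h=-\tau\nabla U_m$. If $v$ maximizes $|U_m|$ on the Euclidean unit sphere, then $h(v)=-\tau mU_m(v)v\ne0$. By homogeneity no iterate of $h$ vanishes at $v$. The algorithm therefore explodes almost surely for every step size and starting point. No coercivity of $U_m$ is needed.

**Example 4.** The Euler–Maruyama scheme for the Lorenz system with parameters $a_1,a_2,a_3>0$ has $n=1$ and

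$$f(y)=y+\tau\big(a_1(y_2-y_1),\ a_2y_1-y_2-y_1y_3,\ y_1y_2-a_3y_3\big).$$

Take $\lambda=(1+\sqrt5)/2$ and $\omega=(1,\lambda,\lambda)$. Then $h=\tau(a_1y_2,-y_1y_3,y_1y_2)$. Its Jacobian determinant is $-\tau^3a_1y_1y_2\not\equiv0$, so Assumption 2 holds. For every $\tau>0$ the scheme explodes almost surely, and the rate in (12) is the golden ratio.

**Example 5.** The following cases show the role of the hypotheses.

- *Unbounded support.* If $|e(t)|\le K$, the model with $f(y)=y^2/(4K)$ leaves $[-2K,2K]$ invariant. Thus Corollary 1 fails for every bounded noise law.
- *The moment condition.* If $\mathbb E\log^+\log^+|e(1)|=\infty$, the second Borel–Cantelli lemma gives $\limsup_t t^{-1}\log^+\log^+|e(t)|=\infty$ almost surely. By (1), the upper bound in (12) then fails.
- *Nonanticipation.* The inverse of $f(y)=2y+y^3$ is a contraction. With Gaussian noise, backward iteration produces a stationary solution that depends on the future noise.
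- *Several outputs.* With Gaussian noise, the map $f(y)=(y_1/2,\ y_2/2+y_1^2)$ has a nonanticipative stationary solution, obtained by summing two geometric series. Thus nonlinearity alone is not sufficient when $p\ge2$.

## VI. Conclusions

This paper studied polynomial autoregressive models through the polynomial that maps their noise to their state. The following conclusions were reached:

- Every nonlinear single output polynomial autoregression explodes almost surely under admissible noise with a finite log-log moment. The rate $\lambda$ depends only on which monomials are present.
- The same holds for several outputs when a weighted leading part passes the finite test $H^N\not\equiv0$.
- For single output polynomial plants under admissible noise with a finite logarithmic moment, a polynomial controller keeps the state bounded in probability exactly when the closed loop is affine and stable. A quadratic Lyapunov function is then necessary as well as sufficient.
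- Two cases are not decided here: noise that has no component satisfying (4), such as purely discrete noise, and models with several outputs that fail Assumption 2.
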